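# BICONJUGATE FORMULAE FOR NONCONVEX FUNCTIONS ON SEPARABLE BANACH SPACES NOT CONTAINING $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biconjugation extends proper convex lower semicontinuous functions from a Banach space to its bidual and, under regularity conditions, respects sums and maxima. We describe it by a formula that makes sense for all functions and ask whether this calculus survives without convexity. For a separable space, we prove that it does so for all functions uniformly continuous on bounded sets if and only if the space contains no copy of $\ell_1$. In this case biconjugation has exactly one additive and increasing extension to these functions, and this extension also respects products. In an arbitrary Banach space the formulae hold at the weak* limits of sequences. The proof rests on a Ramsey theorem for convex combinations, by which every uniformly continuous real function is almost constant on the convex hull of some convex block sequence of any given weakly Cauchy sequence. The converse uses the solution of the distortion problem by Odell and Schlumprecht.

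2020 *Mathematics Subject Classification*: 46N10, 46B10, 46B03, 05D10.

*Key words and phrases*: Biconjugate functions, Regularity conditions, Nonconvex functions, Convex block sequences, Ramsey theory.

## 1. Introduction

A proper convex lower semicontinuous function on a Banach space $X$ has a natural extension to $X^{**}$, namely its biconjugate. For a nonconvex function the biconjugate sees only the closed convex hull, so it is not even an extension. Lipschitz or smooth functions can be extended to $X^{**}$ by means of ultrapowers (see, for instance, [7]), but this construction involves arbitrary choices. Approximation does not reduce the matter to the convex case either. On every nonreflexive space there are Lipschitz functions that cannot be approximated, uniformly on bounded sets, by differences of convex functions that are bounded on bounded sets (cf. [6]).

The formula for the biconjugate of a sum goes back to Rockafellar [19], and the one for a maximum to Fitzpatrick and Simons [10]; see also [5, 24]. Our starting point is the paper of Boţ and Grad [4], who gave regularity conditions for such formulae for sums, constrained problems, compositions and suprema. Infinite families were studied again recently in [8]. All these works concern convex functions. Outside convexity, the best known canonical extension to the bidual is that of Aron and Berner [2] for polynomials and holomorphic functions.

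In this paper we determine the separable spaces in which convexity can be removed from the formulae for finite sums and maxima. To every function $f$ on $X$ we attach, by formula (1) below, a function $f^\diamond$ on $X^{**}$. It extends $f$ when $f$ is lower semicontinuous, and it equals $f^{**}$ when $f$ is also proper and convex. Our main result, Theorem 4.1, says for a separable space $X$ that each of the identities
$$(f+g)^\diamond=f^\diamond+g^\diamond,\qquad (\max\{f,g\})^\diamond=\max\{f^\diamond,g^\diamond\}$$
holds for all $f$ and $g$ uniformly continuous on bounded sets if and only if $X$ contains no isomorphic copy of $\ell_1$. These are also exactly the separable spaces in which biconjugation has a unique additive and increasing extension to this class of functions.

The key is a Ramsey theorem for the convex block sequences of a weakly Cauchy sequence, proved in Section 2. Its closest relatives are Gowers' theorems on block subspaces of $c_0$ (cf. [12, 13]). On the spheres of infinite dimensional subspaces, all Lipschitz functions are oscillation stable only when the space is $c_0$-saturated (cf. [17, Theorem 1.1]). For convex hulls of convex block sequences we find that $\ell_1$ is the only obstruction.

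In Section 3 we derive the calculus at the weak* limits of sequences in any Banach space. It covers extended real-valued functions and nonconvex constraints under metric regularity conditions, as well as compositions with delta-convex mappings. Section 4 contains the characterization, and an example showing that separability cannot be dropped if one wants the formulae on the whole bidual.

Throughout, $X$ and $Y$ are real Banach spaces, identified with their canonical images in the biduals, and $B$ is the closed unit ball of $X$. For $A\subseteq X$ and $\varepsilon>0$ we write $A_\varepsilon=A+\varepsilon B$. By $\operatorname{co}(A)$, $\delta_A$ and $d(\cdot,A)$ we denote the *convex hull*, the *indicator function* and the *distance function* of $A$, while $\operatorname{cl}_{w^*}(A)$ is its weak* closure in $X^{**}$. The *conjugate* of $f:X\to\overline{\mathbb R}$ is $f^*(x^*)=\sup_{x\in X}\{\langle x^*,x\rangle-f(x)\}$, and the *biconjugate* $f^{**}=(f^*)^*$ is defined on $X^{**}$. We denote by $\mathcal U(X)$ the set of functions $f:X\to\mathbb R$ that are uniformly continuous on bounded sets. Such functions are bounded on bounded sets.

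A sequence $(y_n)$ is a *convex block sequence* of $(x_n)$ if $y_n\in\operatorname{co}\{x_k:k\in I_n\}$ for some finite sets $I_1<I_2<\cdots$, where $I<J$ means $\max I<\min J$. If $(x_n)$ is weakly Cauchy, it converges weak* to some $z\in X^{**}$, and so do all its convex block sequences.

For $z\in X^{**}$ let $\mathcal C(z)$ be the family of bounded convex sets $C\subseteq X$ with $z\in\operatorname{cl}_{w^*}(C)$. By Goldstine's theorem it contains $\|z\|B$. For an arbitrary $f:X\to\overline{\mathbb R}$ we define
$$f^\diamond(z)=\sup_{C\in\mathcal C(z),\ \varepsilon>0}\ \inf_{x\in C_\varepsilon}f(x).\tag{1}$$
The next four lemmas hold in every Banach space.

**Lemma 1.1.** *Let $C,D\subseteq X$ be convex, $z\in\operatorname{cl}_{w^*}(C)$, $z'\in\operatorname{cl}_{w^*}(D)$ and $r>\|z-z'\|$. Then $z\in\operatorname{cl}_{w^*}(C\cap D_r)$.*

*Proof.* Let $V$ be a convex weak* open neighborhood of $z$, so that $z\in\operatorname{cl}_{w^*}(C\cap V)$. If the convex set $(C\cap V)-D$ missed $rB$, some $x^*$ of norm one would be at least $r$ on it. This would give $\langle z-z',x^*\rangle\ge r$, which is impossible. Hence $V$ meets $C\cap D_r$. ■

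For $C,D\in\mathcal C(z)$ we thus have $C\cap D_\varepsilon\in\mathcal C(z)$, and $(C\cap D_\varepsilon)_\varepsilon\subseteq C_{2\varepsilon}\cap D_{2\varepsilon}$. Therefore the sets $C_\varepsilon$ in (1) form a base of a filter $\mathcal N(z)$ on $X$, and
$$f^\diamond(z)=\liminf_{\mathcal N(z)}f.$$
This filter converges weak* to $z$, since $\mathcal C(z)$ is stable under intersections with convex weak* neighborhoods of $z$. For $z\in X$ it is the filter of norm neighborhoods of $z$, by Mazur's theorem. So the restriction of $f^\diamond$ to $X$ is the lower semicontinuous hull of $f$.

We call a subset of $X$ *$z$-large* if it meets every member of $\mathcal N(z)$. If $f^\diamond(z)<r$, then $\{f\le r\}$ is $z$-large. By Lemma 1.1, a convex set is $z$-large if and only if its weak* closure contains $z$.

**Lemma 1.2.** *If $f$ is proper, convex and lower semicontinuous, then $f^\diamond=f^{**}$.*

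*Proof.* Taking lower limits along $\mathcal N(z)$ in $f\ge\langle x^*,\cdot\rangle-f^*(x^*)$ gives $f^\diamond(z)\ge f^{**}(z)$. Now let $f^{**}(z)<r<+\infty$. By [4, Lemma 1.3], the epigraph of $f^{**}$ is the weak* closure of the epigraph of $f$, so this closure contains $(z,r)$. For $C\in\mathcal C(z)$, Lemma 1.1 applied in $X\times\mathbb R$ shows that $C\times\{r\}$ is at distance zero from the epigraph of $f$. Hence $\inf_{C_\varepsilon}f\le r$ for all $\varepsilon>0$, and $f^\diamond(z)\le r$. ■

**Lemma 1.3.** *Every convex $p\in\mathcal U(X)$ converges along $\mathcal N(z)$ to $p^{**}(z)$. For every $f\in\mathcal U(X)$,*
$$\limsup_{\mathcal N(z)}f=\inf\{p^{**}(z):p\in\mathcal U(X)\text{ convex},\ p\ge f\}.\tag{2}$$

*Proof.* Let $r>p^{**}(z)=p^\diamond(z)$ and let $N\in\mathcal N(z)$ be bounded and convex. The set $C=N\cap\{p\le r\}$ is convex and $z$-large, so it belongs to $\mathcal C(z)$. By uniform continuity, $\limsup_{\mathcal N(z)}p\le\inf_{\varepsilon>0}\sup_{C_\varepsilon}p\le r$. This proves the first assertion and the inequality "$\le$" in (2).

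For the other inequality, take $C\in\mathcal C(z)$ and $\varepsilon>0$, and put $r=\sup_{C_\varepsilon}f$. The function
$$m(t)=\sup\{\max\{f(x)-r,0\}:d(x,C)\le t\},\qquad t\ge0,$$
is finite and nondecreasing, and it vanishes for $t<\varepsilon$. Hence $\psi(t)=\varepsilon^{-1}\int_0^t m(s+\varepsilon)\,ds$ is convex and nondecreasing, with $\psi(0)=0$ and $\psi\ge m$. So $p=r+\psi(d(\cdot,C))$ is a convex member of $\mathcal U(X)$ with $p\ge f$. As $p=r$ on $C$, the weak* lower semicontinuity of $p^{**}$ gives $p^{**}(z)\le r$. ■

**Lemma 1.4.** *If $f\in\mathcal U(X)$, then $f^\diamond\in\mathcal U(X^{**})$. If $f$ is Lipschitz, so is $f^\diamond$, with the same constant.*

*Proof.* The function $f^\diamond$ is finite because $f$ is bounded on bounded sets. Let $\|z\|,\|z'\|\le R$ and $\|z-z'\|<r$, and let $\theta$ be the modulus of continuity of $f$ on $(R+1+r)B$. The sets $N=D_\varepsilon\subseteq(R+1)B$ with $D\in\mathcal C(z')$ form a base of $\mathcal N(z')$. For each of them, Lemma 1.1 gives $D_r\in\mathcal C(z)$, hence $N_r\in\mathcal N(z)$. Thus
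$$\inf_N f\le\inf_{N_r}f+\theta(r)\le f^\diamond(z)+\theta(r).$$
By symmetry, $|f^\diamond(z)-f^\diamond(z')|\le\theta(r)$, and both assertions follow. ■

**Remark 1.1.** Consider the coarsest topology on $X^{**}$ that makes $p^{**}$ continuous for every convex $p\in\mathcal U(X)$. This is Simons' topology $\mathcal T_{\mathcal{CLB}}$, and $\mathcal N(z)$ is the trace on $X$ of its neighborhood filter at $z$. Lemma 1.2 is a reformulation of known approximation results for biconjugates in this topology (see [21]). Our concern is whether nonconvex functions also converge along $\mathcal N(z)$.

## 2. A Ramsey Theorem for Convex Combinations

In this section $(x_n)$ is a weakly Cauchy sequence in $X$. After scaling we may assume that $\|x_n\|\le1$ for all $n$. We use three classical facts.

- **(M)** If a uniformly bounded sequence of continuous functions on a compact space tends pointwise to zero, then it has convex combinations of arbitrarily small supremum norm. This follows from dominated convergence and Mazur's theorem.
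- **(GS)** In an infinite two-player game of perfect information in which the winning set of one player is open, one of the players has a winning strategy (Gale–Stewart; see [15, Theorem 20.1]).
- **(GP)** If the infinite subsets of $\mathbb N$, with the topology induced by $\{0,1\}^{\mathbb N}$, are partitioned into finitely many Borel classes, then some infinite $M\subseteq\mathbb N$ has all its infinite subsets in the same class (Galvin–Prikry [11]).

We first construct special convex combinations whose coefficients are determined by their indices, so that (GP) applies to them. Then we show that they approximate all the members of a suitable convex set.

### 2.1. Convex combinations determined by their indices

Let $K$ be the closed unit ball of $X^*$ with the weak* topology. For $k\le l$ define
$$\omega_{k,l}:K\to[0,2],\qquad \omega_{k,l}(x^*)=\max_{k\le p,q\le l}\langle x^*,x_p-x_q\rangle.$$
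These functions are continuous and increase with the interval $[k,l]$. Since $(x_n)$ is weakly Cauchy, $\sup_{l\ge k}\omega_{k,l}(x^*)\to0$ as $k\to\infty$, for every $x^*\in K$.

The point of the next lemma is that the weight of the interval $[k_i,k_{i+1}]$ is chosen before its right endpoint is known.

**Lemma 2.1.** *Let $\eta>0$. One can assign a number $w(k_1,\dots,k_i)\in[0,1]$ to each nonempty finite increasing sequence in $\mathbb N$ so that the following holds. For every infinite sequence $k_1<k_2<\cdots$, with $w_i=w(k_1,\dots,k_i)$, there is an $r$ such that*
$$\sum_{i=1}^r w_i=1\qquad\text{and}\qquad\sum_{i=1}^r w_i\,\omega_{k_i,k_{i+1}}\le\eta\ \text{ on }K.\tag{3}$$

*Proof.* Let $W_k$ be the finite set of integer multiples of $2^{-k}$ in $[0,1]$. Consider the game in which, at round $i$, Player I chooses an integer $k_i>k_{i-1}$, where $k_0=0$, and Player II answers with some $w_i\in W_{k_i}$. Player II wins if (3) holds for some $r$. This condition is open, and a winning strategy for II yields the desired assignment. By (GS), it suffices to show that II can defeat any given strategy $\sigma$ of I.

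Choose $m_1$ greater than the first move of $\sigma$ and such that $2^{2-m_1}\le\eta/2$. Given $m_j$, there are only finitely many positions whose last integer is smaller than $m_j$. Choose $m_{j+1}>m_j$ greater than all the answers of $\sigma$ to these positions. In every play following $\sigma$ we then have
$$k_i<m_j\ \Longrightarrow\ k_{i+1}<m_{j+1}.$$
Consequently, if $i(j)$ is the first round with $k_{i(j)}\ge m_j$, then
$$m_j\le k_{i(j)}<m_{j+1}\qquad\text{and}\qquad k_{i(j)+1}<m_{j+2}.\tag{4}$$
In particular, $i(1)<i(2)<\cdots$.

The functions $g_j=\omega_{m_j,m_{j+2}}$ tend pointwise to zero. By (M), there is a convex combination with $\sum_{j=1}^J\lambda_jg_j\le\eta/2$ on $K$. For $j<J$ let $\mu_j$ be the largest element of $W_{m_j}$ not exceeding $\lambda_j$, and put $\mu_J=1-\sum_{j<J}\mu_j\in W_{m_J}$. Then $\mu_J\le\lambda_J+2^{1-m_1}$, so $\sum_{j=1}^J\mu_jg_j\le\eta$ on $K$.

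Let II play $\mu_j$ at round $i(j)$, for $j=1,\dots,J$, and $0$ at all other rounds. These moves are allowed because $W_{m_j}\subseteq W_{k_{i(j)}}$. By (4), $\omega_{k_{i(j)},k_{i(j)+1}}\le g_j$. Thus (3) holds with $r=i(J)$, and $\sigma$ is defeated. ■

Fix $\eta$ and such an assignment, and identify subsets of $\mathbb N$ with their increasing enumerations. Let $\mathcal F$ be the family of all $s=\{k_1<\dots<k_r\}$ with $\sum_{i<r}w_i<1=\sum_{i\le r}w_i$, and put
$$u(s)=\sum_{i=1}^r w_ix_{k_i}.$$
Every infinite subset of $\mathbb N$ has exactly one initial segment in $\mathcal F$. Moreover, (3) holds for every $s\in\mathcal F$ and every $k_{r+1}>k_r$, as one sees by continuing $k_1,\dots,k_{r+1}$ to an infinite sequence.

By a *mean* on $M\subseteq\mathbb N$ we understand a finitely supported probability measure $a=(a_n)$ on $M$, and we write $x(a)=\sum_n a_nx_n$. We call $a$ *diffuse* for $(\mathcal F,\eta)$ if $a(s)\le\eta$ for all $s\in\mathcal F$. The diffuse means form a convex set. They satisfy $a_k\le\eta$ for all $k$, since every $k$ is the first element of some member of $\mathcal F$.

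The following is a case of Pták's lemma [18].

**Lemma 2.2.** *Given finitely many pairs $(\mathcal F,\eta)$ as above, every infinite $M\subseteq\mathbb N$ carries a mean that is diffuse for all of them.*

*Proof.* Let $N\subseteq\mathbb N$ be infinite, let $s\in\mathcal F$ be its initial segment and let $k$ be the next element of $N$. A set that agrees with $N$ on $[1,k]$ has $s$ as a proper initial segment, so it is not in $\mathcal F$. Hence the closure of $\mathcal F$ in $\{0,1\}^{\mathbb N}$ consists of finite sets.

Let $L$ be the union of the closures of the given families. On the compact space $L$ the continuous functions $F\mapsto\mathbf 1_F(n)$ tend pointwise to zero as $n\to\infty$ in $M$. Now (M) gives the required mean. ■

**Lemma 2.3.** *For every infinite $M\subseteq\mathbb N$ there is a function $\gamma:\mathbb N\to\mathbb N$ with the following property. For every mean $a$ on $M$ that is diffuse for $(\mathcal F,\eta)$, there is an $s\in\mathcal F$ such that $s\subseteq M$,*
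$$\min s=\min\operatorname{supp}(a),\qquad\max s\le\gamma(\max\operatorname{supp}(a)),\qquad\|x(a)-u(s)\|\le5\eta.$$

*Proof.* Put $k_1=\min\operatorname{supp}(a)$ and $q=\max\operatorname{supp}(a)$. Given $k_1,\dots,k_i$, and hence $w_i$, let $k_{i+1}$ be the least $k\in M$ with $k>k_i$ such that
$$a((k_i,k])\ge w_i\qquad\text{or}\qquad k\ge q.$$
Let $s=\{k_1,\dots,k_r\}$ be the initial segment of this infinite sequence that belongs to $\mathcal F$. The sequence consists of a subset of $[1,q)$ followed by all of $M\cap[q,\infty)$. For given $M$ and $q$ there are only finitely many such sequences, so $\max s$ is bounded by a number $\gamma(q)$.

Let $b_i$ be the mass of the open interval $(k_i,k_{i+1})$. If this interval contains no point of $M$, then $b_i=0$. Otherwise its last point $k$ in $M$ satisfies $b_i=a((k_i,k])<w_i$, by the minimality of $k_{i+1}$. In both cases $b_i\le w_i$.

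Next, $a([k_1,k_{r+1}])=1$. This is clear if $k_{r+1}\ge q$. Otherwise $a((k_i,k_{i+1}])\ge w_i$ for all $i\le r$, and it follows by summation. Therefore
$$\sum_{i=1}^r(w_i-b_i)=1-\sum_{i=1}^r b_i=\sum_{i=1}^{r+1}a_{k_i}=a(s)+a_{k_{r+1}}\le2\eta.\tag{5}$$
Now write
$$x(a)-u(s)=\sum_{i=1}^r\ \sum_{k_i<n<k_{i+1}}a_n(x_n-x_{k_i})+\sum_{i=1}^{r+1}a_{k_i}x_{k_i}-\sum_{i=1}^r(w_i-b_i)x_{k_i}.$$
The value of any $x^*\in K$ at the first term is at most $\sum_{i\le r}b_i\,\omega_{k_i,k_{i+1}}(x^*)$, which does not exceed $\eta$ by (3). By (5), each of the other two terms has norm at most $2\eta$. ■

### 2.2. Partitions of the convex block sequences

Let $\Sigma$ be the set of all convex block sequences of $(x_n)$. We give it the topology induced by $X^{\mathbb N}$, where $X$ is taken discrete. Every subset of $\Sigma$ that is Borel for the product of the norm topologies is Borel in this sense too.

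**Theorem 2.1.** *Let $(x_n)$ be a weakly Cauchy sequence in a Banach space, let $\Sigma$ be partitioned into finitely many Borel classes and let $\varepsilon_n>0$, $n\in\mathbb N$. Then there are a class $\mathcal A$ and a sequence $(y_n)\in\Sigma$ such that, for every convex block sequence $(v_n)$ of $(y_n)$, some $(u_n)\in\mathcal A$ satisfies $\|v_n-u_n\|\le\varepsilon_n$ for all $n$.*

*Proof.* For each $n$ let $\mathcal F_n$ and $u_n(\cdot)$ be constructed as above with $\eta_n=\varepsilon_n/5$. Every infinite $N\subseteq\mathbb N$ splits uniquely into sets $s_1<s_2<\cdots$ with $s_n\in\mathcal F_n$. Put
$$U(N)=(u_n(s_n))_n\in\Sigma.$$
Each coordinate of $U$ is locally constant, so $U$ is continuous. By (GP), there are an infinite set $M$ and a class $\mathcal A$ such that $U(N)\in\mathcal A$ for all infinite $N\subseteq M$.

Let $\gamma_n$ be given by Lemma 2.3 for $M$ and $(\mathcal F_n,\eta_n)$. Using Lemma 2.2, choose successively means $a^1,a^2,\dots$ on $M$ such that $a^j$ is diffuse for $(\mathcal F_n,\eta_n)$ whenever $n\le j$ and, with $q_j=\max\operatorname{supp}(a^j)$,
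$$\min\operatorname{supp}(a^{j+1})>\max\{q_j,\gamma_1(q_j),\dots,\gamma_j(q_j)\}.$$
Put $y_j=x(a^j)$.

Let $(v_n)$ be a convex block sequence of $(y_j)$. Then $v_n=x(c^n)$, where $c^n$ is a convex combination, with positive coefficients, of the means $a^j$, $j\in I_n$, and $I_1<I_2<\cdots$. Since $\min I_n\ge n$, the mean $c^n$ is diffuse for $(\mathcal F_n,\eta_n)$. Let $s_n\in\mathcal F_n$ be the subset of $M$ provided by Lemma 2.3, so that $\|v_n-u_n(s_n)\|\le\varepsilon_n$. For $j=\max I_n\ge n$ we have
$$\max s_n\le\gamma_n(q_j)<\min\operatorname{supp}(a^{j+1})\le\min\operatorname{supp}(c^{n+1})=\min s_{n+1}.$$
Hence $(u_n(s_n))_n=U\big(\bigcup_n s_n\big)\in\mathcal A$. ■

**Corollary 2.1.** *Let $(x_n)$ be weakly Cauchy and $\varepsilon>0$.*

(a) *For every finite partition of $\operatorname{co}\{x_n:n\in\mathbb N\}$ there are a class $A$ and a convex block sequence $(y_n)$ with $\operatorname{co}\{y_n:n\in\mathbb N\}\subseteq A_\varepsilon$.*

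(b) *For every $f\in\mathcal U(X)$ there is a convex block sequence on whose convex hull the oscillation of $f$ is at most $\varepsilon$.*

*Proof.* For (a), partition $\Sigma$ into open classes according to the class of the first term. Every element of $\operatorname{co}\{y_n:n\in\mathbb N\}$ is the first term of a convex block sequence of $(y_n)$, so Theorem 2.1 applies.

For (b), partition $\operatorname{co}\{x_n:n\in\mathbb N\}$ into finitely many sets on each of which $f$ oscillates by at most $\varepsilon/2$. Then use (a) with a sufficiently small radius. ■

**Remark 2.1.** For the summing basis of $c_0$, two averages of $r$ terms with interlaced indices are at distance at most $1/r$, so constant weights suffice. Comparisons of this kind are basic to [12, 14] and served as our model. Weights that depend on the preceding indices appear in the repeated averages of Argyros, Mercourakis and Tsarpalias [1]. Lemma 2.1 adapts that idea to the oscillation of an arbitrary weakly Cauchy sequence.

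## 3. Formulae for the Biconjugates of Nonconvex Functions

We call $z\in X^{**}$ a *Ramsey point* if, for every $A\subseteq X$ and every $\varepsilon>0$, at least one of the sets $A_\varepsilon$ and $(X\setminus A)_\varepsilon$ contains a member of $\mathcal C(z)$. The formulae of this section hold at such points, in any Banach space.

### 3.1. The extension of a uniformly continuous function

A functional $\Lambda:\mathcal U(X)\to\mathbb R$ is said to *extend biconjugation at $z$* if it is additive and increasing, and $\Lambda(p)=p^{**}(z)$ for all convex $p\in\mathcal U(X)$.

**Theorem 3.1.** *For $z\in X^{**}$ the following statements are equivalent:*

(i) *$z$ is a Ramsey point;*

(ii) *$A_\varepsilon\in\mathcal N(z)$ for every $z$-large set $A$ and every $\varepsilon>0$;*

(iii) *every $f\in\mathcal U(X)$ converges along $\mathcal N(z)$;*

(iv) *exactly one functional $\Lambda$ extends biconjugation at $z$.*

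*They are fulfilled whenever $z$ is the weak\* limit of a sequence from $X$. When they are fulfilled, every $f\in\mathcal U(X)$ satisfies*
$$\Lambda(f)=f^\diamond(z)=\lim_{\mathcal N(z)}f=\inf\{p^{**}(z):p\in\mathcal U(X)\text{ convex},\ p\ge f\}.\tag{6}$$

*Proof.* (i)$\Rightarrow$(ii). Let $A$ be $z$-large and put $A'=A_{2\varepsilon}$. If $(X\setminus A')_\varepsilon$ contained some $C\in\mathcal C(z)$, then $C_\varepsilon$ would miss $A$. Hence $A_{3\varepsilon}$ contains some $C\in\mathcal C(z)$, and $A_{4\varepsilon}\in\mathcal N(z)$. Here $\varepsilon>0$ is arbitrary.

(ii)$\Rightarrow$(iii). Let $r>f^\diamond(z)$ and let $N\in\mathcal N(z)$ be bounded. The set $A=N\cap\{f\le r\}$ is bounded and $z$-large. So $\limsup_{\mathcal N(z)}f\le\inf_{\varepsilon>0}\sup_{A_\varepsilon}f\le r$.

(iii)$\Rightarrow$(i). We may assume $\emptyset\ne A\ne X$. The functions $d(\cdot,A)$ and $d(\cdot,X\setminus A)$ converge along $\mathcal N(z)$, and their minimum is identically zero. Hence one of them tends to zero, and it is smaller than $\varepsilon$ on some member of $\mathcal C(z)$.

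(iii)$\Leftrightarrow$(iv). If $\Lambda$ extends biconjugation at $z$, then (2), applied to $f$ and to $-f$, gives
$$\liminf_{\mathcal N(z)}f\le\Lambda(f)\le\limsup_{\mathcal N(z)}f.$$
On the other hand, by Lemma 1.3 the limit along any ultrafilter finer than $\mathcal N(z)$ extends biconjugation at $z$. For a given $f$, each of the two bounds is the limit along some such ultrafilter. This proves the equivalence, and (6) as well.

Finally, let $x_n\to z$ weak*. The convex hull of any convex block sequence of $(x_n)$ belongs to $\mathcal C(z)$, so (i) follows from Corollary 2.1(a). ■

Since $f^\diamond(z)$ is a limit, we obtain the following at once.

**Corollary 3.1.** *Let $z$ be a Ramsey point, $f_1,\dots,f_m\in\mathcal U(X)$ and $\varphi:\mathbb R^m\to\mathbb R$ continuous. Then*
$$(\varphi(f_1,\dots,f_m))^\diamond(z)=\varphi(f_1^\diamond(z),\dots,f_m^\diamond(z)).$$
*In particular, $f\mapsto f^\diamond(z)$ is linear and multiplicative on $\mathcal U(X)$, and it preserves finite maxima and minima.*

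**Remark 3.1.** Let $P$ be a continuous polynomial on $X$ and $\widetilde P$ its Aron–Berner extension. The averaging argument of Davie and Gamelin [9] shows that $\widetilde P(z)$ lies in the closure of $P(C)$ for every $C\in\mathcal C(z)$. Hence $P^\diamond(z)=\widetilde P(z)$ at Ramsey points. At these points, the biconjugate and the Aron–Berner extension are thus special cases of a single operation.

### 3.2. Sums and maxima of extended real-valued functions

Let $f_1,\dots,f_m:X\to\mathbb R\cup\{+\infty\}$ be bounded below on bounded sets. We assume neither convexity nor semicontinuity. Consider the regularity condition

$(RC)$  *whenever $(u_n^1),\dots,(u_n^m)$ are bounded sequences with $\|u_n^i-u_n^1\|\to0$ and $\sup_n f_i(u_n^i)\le\alpha_i\in\mathbb R$ for all $i$, there is a sequence $(x_n)$ with $\|x_n-u_n^1\|\to0$ and $\limsup_n f_i(x_n)\le\alpha_i$ for all $i$.*

**Theorem 3.2.** *The inequalities*
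$$\Big(\sum_{i=1}^m f_i\Big)^\diamond\ge\sum_{i=1}^m f_i^\diamond,\qquad\Big(\max_{1\le i\le m}f_i\Big)^\diamond\ge\max_{1\le i\le m}f_i^\diamond$$
*hold on $X^{**}$. Under $(RC)$, both are equalities at every Ramsey point.*

*Proof.* The inequalities are general properties of lower limits along a filter. Let $z$ be a Ramsey point. We may assume that all the values $f_i^\diamond(z)$ are finite. Take real numbers $\alpha_i>f_i^\diamond(z)$. The sets $A^i=\{f_i\le\alpha_i\}$ are $z$-large, so $(A^i)_{1/n}\in\mathcal N(z)$ by Theorem 3.1.

Fix $C\in\mathcal C(z)$ and $\varepsilon>0$. Choose
$$v_n\in C_{\varepsilon/2}\cap\bigcap_{i=1}^m(A^i)_{1/n}$$
and $u_n^i\in A^i$ with $\|u_n^i-v_n\|\le1/n$. The sequence $(x_n)$ given by $(RC)$ lies eventually in $C_\varepsilon$. Therefore $\inf_{C_\varepsilon}\sum_if_i\le\sum_i\alpha_i$ and $\inf_{C_\varepsilon}\max_if_i\le\max_i\alpha_i$. It remains to take the supremum over $C$ and $\varepsilon$, and to let $\alpha_i$ decrease to $f_i^\diamond(z)$. ■

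**Remark 3.2.** Condition $(RC)$ holds if all the functions except possibly one, say $f_j$, belong to $\mathcal U(X)$: take $x_n=u_n^j$. For indicator functions it is the bounded regularity of the underlying sets, studied in the convex case in [3].

For two proper convex lower semicontinuous functions, $(RC)$ follows from the interiority-type condition $(RC'_S)$ of [4]. That condition says that the cone $L$ generated by $\operatorname{dom}(f_2)-\operatorname{dom}(f_1)$ is a closed linear subspace. By the Robinson–Ursescu theorem (see [23]), there are then $\rho,R>0$ such that each $y\in L\cap\rho B$ can be written as $v^2-v^1$ with $\|v^i\|\le R$ and $f_i(v^i)\le R$. Put $y_n=u_n^2-u_n^1$. If $y_n=0$, take $x_n=u_n^1$. Otherwise write $-\rho y_n/\|y_n\|=v_n^2-v_n^1$ in this way and put $t_n=\|y_n\|/(\rho+\|y_n\|)$. The point $x_n=(1-t_n)u_n^i+t_nv_n^i$ does not depend on $i$, and $(x_n)$ is as required.

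### 3.3. The function to be minimized in a nonconvex constrained problem

Let $S\subseteq X$ be convex and $f,h_1,\dots,h_m\in\mathcal U(X)$. Consider the problem of minimizing $f$ over
$$G=\{x\in S:h_i(x)\le0,\ i=1,\dots,m\},$$
which we assume nonempty. The corresponding feasible set in the bidual is
$$\widetilde G=\{z\in\operatorname{cl}_{w^*}(S):h_i^\diamond(z)\le0,\ i=1,\dots,m\}.$$

**Theorem 3.3.** *Suppose that*

$(RC_G)$  *$d(x_n,G)\to0$ for every bounded sequence $(x_n)$ in $S$ with $\limsup_n h_i(x_n)\le0$ for all $i$.*

*Then $(f+\delta_G)^\diamond(z)=f^\diamond(z)+\delta_{\widetilde G}(z)$ at every Ramsey point $z$.*

*Proof.* By Theorem 3.2 and Remark 3.2, the left-hand side equals $f^\diamond(z)+(\delta_G)^\diamond(z)$. So we have to show that $G$ is $z$-large if and only if $z\in\widetilde G$.

If $G$ is $z$-large, then so are $S$ and the sets $\{h_i\le0\}$, which gives $z\in\widetilde G$. Conversely, let $z\in\widetilde G$, $C\in\mathcal C(z)$ and $\varepsilon>0$. The set $S$ is $z$-large, and the sets $\{h_i<1/n\}$ belong to $\mathcal N(z)$ by (6). Hence there are points $x_n\in S\cap C_{\varepsilon/2}$ with $h_i(x_n)<1/n$ for all $i$. By $(RC_G)$, the set $G$ meets $C_\varepsilon$. ■

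### 3.4. Composed functions

Let $h:X\to Y$ be uniformly continuous on bounded sets and let $z$ be a Ramsey point. By Theorem 3.1, $h$ has a weak* limit $h^\diamond(z)\in Y^{**}$ along $\mathcal N(z)$. For a continuous linear operator $T$ this limit is $T^{**}z$. The condition below is a form of delta-convexity in the sense of Veselý and Zajíček [22].

**Theorem 3.4.** *Let $h$ and $z$ be as above and suppose that*

$(RC_h)$  *there is a convex $p\in\mathcal U(X)$ such that $p+\langle y^*,h(\cdot)\rangle$ is convex whenever $\|y^*\|\le1$.*

*Then $h^\diamond(z)$ is a Ramsey point, and $(g\circ h)^\diamond(z)=g^\diamond(h^\diamond(z))$ for all $g\in\mathcal U(Y)$.*

*Proof.* Let $N\in\mathcal N(z)$ and $\varepsilon>0$. By Lemma 1.3 there is a bounded convex $C\in\mathcal N(z)$, $C\subseteq N$, on which $p$ oscillates by at most $\varepsilon$. For convex combinations of points $x_i\in C$, condition $(RC_h)$ gives
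$$\Big\|h\Big(\sum_i\lambda_ix_i\Big)-\sum_i\lambda_ih(x_i)\Big\|\le\sum_i\lambda_ip(x_i)-p\Big(\sum_i\lambda_ix_i\Big)\le\varepsilon.$$
Thus $\operatorname{co}(h(C))$, which belongs to $\mathcal C(h^\diamond(z))$, is contained in $h(N)_\varepsilon$. It follows that $h(N)_{2\varepsilon}\in\mathcal N(h^\diamond(z))$.

Now let $g\in\mathcal U(Y)$. The function $g\circ h\in\mathcal U(X)$ converges along $\mathcal N(z)$ to $c=(g\circ h)^\diamond(z)$. Given $\eta>0$, choose a bounded $N\in\mathcal N(z)$ with $|g-c|\le\eta$ on $h(N)$. For small $\varepsilon$ we have $|g-c|\le2\eta$ on $h(N)_{2\varepsilon}$. So $g$ converges to $c$ along $\mathcal N(h^\diamond(z))$, and Theorem 3.1 yields both assertions. ■

Taking $p=0$, we get $(g\circ T)^\diamond(z)=g^\diamond(T^{**}z)$ for continuous linear $T$. In particular, the formula for perturbation functions of [4] carries over: $(\Phi(\cdot,0))^\diamond(z)=\Phi^\diamond(z,0)$ for all $\Phi\in\mathcal U(X\times Y)$ and all Ramsey points $z$.

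**Remark 3.3.** Condition $(RC_h)$ cannot be omitted. Let $X=Y=c_0$, let $z=(1,1,\dots)\in\ell_\infty$ and let $h$ have the coordinates $h_n(x)=x(n)-x(n)^2$. The point $z$ is the weak* limit of a sequence, and $h^\diamond(z)=0$ by Corollary 3.1.

For $k\in\mathbb N$, the finitely supported $x$ with $x(1)=1$ and $0\le x(n)-x(n+1)\le1/k$ for all $n$ form a member of $\mathcal C(z)$. On this set $1/4-1/k^2\le\|h(x)\|\le1/4$. Hence $\|h(\cdot)\|^\diamond(z)=1/4\ne\|h^\diamond(z)\|$. Since $\|h(\cdot)\|=\sup_n|h_n|$ and $|h_n|^\diamond(z)=0$, the formula for maxima does not extend to arbitrary countable suprema either.

## 4. The Spaces in Which the Formulae Hold

In the spirit of the intermediate biduals of [4, Section 4], let $X_s^{**}$ be the union of the weak* closures in $X^{**}$ of the separable closed subspaces of $X$. If $X$ is separable, then $X_s^{**}=X^{**}$.

We need three known results.

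- **(OR)** If a separable Banach space $Y$ contains no isomorphic copy of $\ell_1$, then every element of $Y^{**}$ is the weak* limit of a sequence from $Y$ (Odell–Rosenthal [16]).
- **(R)** In a Banach space containing no isomorphic copy of $\ell_1$, every bounded sequence has a weakly Cauchy subsequence (Rosenthal [20]).
- **(OS)** The unit sphere of $\ell_2$ has subsets $H^1$ and $H^2$ with $|\langle u,v\rangle|\le1/2$ for all $u\in H^1$, $v\in H^2$, such that each $H^i$ is invariant under changes of sign of the coordinates and is at distance zero from the unit sphere of every infinite dimensional closed subspace. These are two members, with large indices, of the nearly biorthogonal sequence of unconditional asymptotic sets of Odell and Schlumprecht [17, Theorem 3.4].

**Theorem 4.1.** *For a Banach space $X$ the following statements are equivalent:*

(i) *$X$ contains no isomorphic copy of $\ell_1$;*

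(ii) *every point of $X_s^{**}$ is a Ramsey point;*

(iii) *$(f+g)^\diamond=f^\diamond+g^\diamond$ on $X_s^{**}$ for all $f,g\in\mathcal U(X)$;*

(iv) *$(\max\{f,g\})^\diamond=\max\{f^\diamond,g^\diamond\}$ on $X_s^{**}$ for all $f,g\in\mathcal U(X)$;*

(v) *there is exactly one additive and increasing map $E$ from $\mathcal U(X)$ to the real functions on $X_s^{**}$ such that $Ep=p^{**}$ on $X_s^{**}$ for all convex $p\in\mathcal U(X)$;*

(vi) *for every $f\in\mathcal U(X)$ and $\varepsilon>0$, each bounded sequence in $X$ has a convex block sequence on whose convex hull the oscillation of $f$ is at most $\varepsilon$.*

*In* (iii), (iv) *and* (vi) *it is enough to consider Lipschitz functions. When the statements hold, $Ef=f^\diamond$ on $X_s^{**}$, and the results of Section 3 apply at every point of $X_s^{**}$.*

*Proof.* Assume (i). Each $z\in X_s^{**}$ belongs to $\operatorname{cl}_{w^*}(Y)=Y^{**}$ for some separable closed subspace $Y$. By (OR) it is the weak* limit of a sequence, so Theorem 3.1 gives (ii). Then (iii), (iv), (v) and the identity $Ef=f^\diamond$ follow from Theorem 3.1 and Corollary 3.1. Statement (vi) follows from (R) and Corollary 2.1(b).

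Now suppose that there is an isomorphic embedding $T:\ell_1\to X$. We show that each of (ii)–(vi) fails. With squares taken coordinatewise, put $P^i=\{u^2:u\in H^i\}\subseteq\ell_1$. For $u\in H^1$ and $v\in H^2$, invariance under changes of sign gives
$$\|u^2-v^2\|_1\ge\big\||u|-|v|\big\|_2^2=2-2\langle|u|,|v|\rangle\ge1.$$
Hence the sets $A^1=T(P^1)$ and $A^2=T(P^2)$ are at a distance $c>0$ from each other.

Let $(b_n)$ be a convex block sequence of the unit vector basis $(e_n)$ of $\ell_1$. The vectors $\sqrt{b_n}$ are orthonormal in $\ell_2$, and for every unit vector $v=\sum_n t_n\sqrt{b_n}$ in their linear span,
$$v^2=\sum_n t_n^2b_n\in\operatorname{co}\{b_n:n\in\mathbb N\}.$$
By (OS), such vectors $v$ come arbitrarily close to each $H^i$. Since $\|u^2-v^2\|_1\le2\|u-v\|_2$ for unit vectors, the Lipschitz functions $f_i=d(\cdot,A^i)$ satisfy
$$\inf\big\{f_i(x):x\in\operatorname{co}\{Tb_n:n\in\mathbb N\}\big\}=0,\qquad i=1,2.\tag{7}$$
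As $f_1+f_2\ge c$ on $X$, the oscillation of $f_1$ on each of these convex hulls is at least $c$. So (vi) fails for the sequence $(Te_n)$.

Let $z\in X_s^{**}$ be a weak* cluster point of $(Te_n)$, and take $C\in\mathcal C(z)$ and $\varepsilon>0$. By Lemma 1.1, $C_\varepsilon$ meets $\operatorname{co}\{Te_n:n\ge k\}$ for every $k$. Therefore it contains a convex block sequence of $(Te_n)$ and, being convex, also its convex hull. By (7), $f_1^\diamond(z)=f_2^\diamond(z)=0$. On the other hand,
$$(f_1+f_2)^\diamond(z)\ge c,\qquad(\max\{f_1,f_2\})^\diamond(z)\ge c/2.$$
So (iii) and (iv) fail. By Corollary 3.1, $z$ is not a Ramsey point, and (ii) fails.

Finally, the proof of Theorem 3.1 shows that at every point at least one functional extends biconjugation, and at $z$ there are at least two. Hence the map in (v) is not unique. ■

For nonseparable spaces one cannot replace $X_s^{**}$ by $X^{**}$. The space $c_0(\Gamma)$ contains no copy of $\ell_1$, yet the following holds.

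**Theorem 4.2.** *Let $\Gamma$ be uncountable, $X=c_0(\Gamma)$ and $z\in\ell_\infty(\Gamma)$ the constant function $1$. There is a Lipschitz function $f$ on $X$ with $f^\diamond(z)+(-f)^\diamond(z)<0$. In particular, the sum formula fails at $z$.*

*Proof.* Let $\pi$ be an injection from the two-element subsets of $\Gamma$ into $\Gamma$, and define the $2$-Lipschitz function
$$f(x)=\sup_{\alpha\ne\beta}\big(\min\{x(\alpha),x(\beta)\}-x(\pi\{\alpha,\beta\})\big).$$
The set $P$ of finitely supported $x$ with $0\le x\le1$ belongs to $\mathcal C(z)$. Take $C\in\mathcal C(z)$ and $\varepsilon>0$. By Lemma 1.1, $D=P\cap C_\varepsilon$ belongs to $\mathcal C(z)$. It suffices to prove that $\sup_Df\ge1/4$ and $\inf_Df\le0$, since then $(-f)^\diamond(z)\le-1/4$ and $f^\diamond(z)\le0$.

For each $\alpha\in\Gamma$ choose $x_\alpha\in D$ with $x_\alpha(\alpha)\ge1/2$. As $\Gamma$ is uncountable, there is a $k$ such that the support of $x_\alpha$ has at most $k$ elements for infinitely many $\alpha$. Take $n$ of these indices, where $n(n-1)/2>nk$. For some pair $\alpha\ne\beta$ among them, $\pi\{\alpha,\beta\}$ lies outside all the $n$ supports. Then $f((x_\alpha+x_\beta)/2)\ge1/4$.

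Next fix $n\in\mathbb N$ and choose $y_1,\dots,y_n\in D$ successively. Writing $F_i$ for the union of the supports of $y_1,\dots,y_i$, we require that
$$y_{i+1}(\pi\{\alpha,\beta\})\ge1-1/n\qquad\text{for all distinct }\alpha,\beta\in F_i.$$
Let $x=(y_1+\dots+y_n)/n\in D$ and $\alpha\ne\beta$. If one of these indices is outside $F_n$, the corresponding term in $f(x)$ is at most $0$. Otherwise let $i$ be least with $\alpha,\beta\in F_i$. Then
$$\min\{x(\alpha),x(\beta)\}\le\frac{n-i+1}{n},\qquad x(\pi\{\alpha,\beta\})\ge\Big(1-\frac1n\Big)\frac{n-i}{n}\ge\frac{n-i-1}{n}.$$
Hence $f(x)\le2/n$. Since $n$ is arbitrary, $\inf_Df\le0$. ■

**Remark 4.1.** In a space containing $\ell_1$, the formulae of Section 3 still hold at all weak* limits of sequences, by Theorem 3.1. We do not know whether these are the only Ramsey points when the space is separable.
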